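# BOUNDS ON THE CRITICAL SPEED RATIO FOR UNIQUENESS IN THE DYNAMIC ALLOCATION OF BROWNIAN PROJECTS

Claude

*Autonomous unpublished manuscript*

We study $d$ Brownian projects run at speeds which lie in $[1,K]$ and are Borel functions of their joint state. Let $K_d$ be the supremum of those $K$ for which every such feedback rule has a well-posed martingale problem. It is shown that $K_d-1$ has the exact order $d^{-1/2}$, and that its classical lower bound of Cordes type is asymptotically correct within a factor smaller than two. For three projects, $4\le K_3\le 6$. When the projects have different ranges of speeds, uniqueness for all rules is governed, up to an absolute constant, by the sum of the squared relative ranges.

*AMS subject classifications.* Primary, 60J60, 93E20; secondary, 35J15.

*Key words and phrases.* Dynamic allocation, martingale problem, weak uniqueness, ellipticity ratio, Cordes condition, laminates.

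## 1. Introduction.

Suppose that effort is divided among $d$ projects. The state $x_j(t)$ of the $j$th project is a Brownian motion, run at a speed which is chosen by looking at all the states $\mathbf x=(x_1,\dots,x_d)$:

$$dx_j(t)=\sqrt{a_j(\mathbf x(t))}\,dB_j(t);\qquad 1\le j\le d. \tag{1.1}$$

One would like the feedback rule $a$ to determine the law of the states, and with it the expected reward. Constant speeds do so. We ask how much the speeds may vary before some rule fails to do so, and measure this by the *critical ratio*

$$K_d=\sup\{K\ge1;\ \text{(1.1) has uniqueness in law for every Borel } a:\mathbb R^d\to[1,K]^d\}. \tag{1.2}$$

The question comes from Section 6 of Karatzas [7]. There the process which always engages the project with the largest Gittins index is constructed for every $d$, and its law is shown to be unique for $d=2$. The construction gives the idle projects a speed $1/n$. For Brownian projects it thus passes through the operators

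$$L^{(n)}=\frac12\sum_{j=1}^d\Big[1_{Q_j}+\frac1n1_{Q_j^c}\Big]\frac{\partial^2}{\partial x_j^2}, \tag{1.3}$$

where $Q_j$ is the region in which project $j$ leads. Mandelbaum [12] later treated index strategies by multiparameter time changes, using the fact that each index depends on a single project. Our concern is with what remains of uniqueness when this structure is dropped.

For bounded, uniformly elliptic coefficients, uniqueness is known in the plane (Krylov [8]) and for coefficients which are constant on finitely many polyhedra (Bass and Pardoux [2]). It also holds when the oscillation of the coefficients is below a bound depending on $d$ (Stroock and Varadhan [16], Chapter 7). The condition of Cordes [4] makes such a bound explicit: it gives $K_3\ge4$ and $K_d\ge1+2/\sqrt d$. In the other direction, Nadirashvili [13] showed that uniqueness can fail for measurable, uniformly elliptic matrices in dimension $d\ge3$, and Safonov [14] refined his example. We know of no earlier example whose ellipticity ratio is close to one, or close to the Cordes bound. For a related pathology in dimension three, the failure of $W^{1,1}$ estimates, the recent construction of Le, Sun and Tran [11] has ratio $2^{81}$.

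The present work shows that the Cordes bounds are not far from the truth. We prove (Theorem 6.1) that

$$2\le\liminf_{d\to\infty}\sqrt d\,(K_d-1)\le\limsup_{d\to\infty}\sqrt d\,(K_d-1)<3.84. \tag{1.4}$$

In particular, arbitrarily small relative departures from equal sharing can destroy uniqueness once there are enough projects. The oscillation bound of Stroock and Varadhan therefore cannot be made independent of the dimension.

For three projects and every $n>6$, there is a partition for which the operator (1.3) has more than one solution from every starting point (Theorem 4.1); for $n<4$ there is none. For speeds restricted by $|a_j-1|\le\kappa_j<1$, all rules are well-posed if $\sum\kappa_j^2<1$, and some are not if $\sum\kappa_j^2\ge34$ (Theorem 5.1). In each of these statements, the new part is the nonuniqueness.

The idea of producing nonuniqueness by homogenization on successively finer scales belongs to [13] and [14]. Repeated splitting of Hessians along rank-one directions is the laminate technique of [1] and [3]. What we add is a finite criterion for nonuniqueness (Theorem 3.1), in which a Hessian and a density are split together, and examples which meet the criterion with little variation in the speeds.

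## 2. The martingale problem for a feedback rule.

A *rule* is a Borel map $a$ from $\mathbb R^d$ into a compact subset of $(0,\infty)^d$. Put $L_af=\frac12\sum_ja_j\,\partial_j^2f$. A *solution from* $\mathbf x$ is a probability measure on $C([0,\infty);\mathbb R^d)$ under which $\mathbf x(0)=\mathbf x$ and

$$f(\mathbf x(t))-\int_0^tL_af(\mathbf x(s))\,ds$$

is a martingale for every $f\in C_0^\infty(\mathbb R^d)$. The rule is *well-posed* if there is exactly one solution from every point. The effort given to project $j$ is $T_j(t)=\int_0^ta_j(\mathbf x(s))\,ds$, the quadratic variation of $x_j$.

Multiplying $a$ by a scalar Borel function, bounded away from zero and infinity, is a time change. It puts the solutions in one-to-one correspondence ([16], Section 6.5). We may therefore normalize rules to take values in

$$\Delta=\Big\{c\in(0,\infty)^d;\ \sum_jc_j=1\Big\}.$$

For $A\in(0,\infty)^d$ we write $|A|_1=\sum_jA_j$ and $[A]=A/|A|_1$.

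We shall use three known facts. They hold for symmetric matrix coefficients whose eigenvalues lie in a fixed compact subset of $(0,\infty)$.

**(A)** (Krylov [9], Chapter 2.) Solutions exist, and satisfy

$$E\int_0^T|g(\mathbf x(t))|\,dt\le C\|g\|_{L^d}, \tag{2.1}$$

with $C$ depending only on $d$, $T$ and the eigenvalue bounds. Consequently, changes of the coefficients on a null set are immaterial, and Itô's rule applies to compactly supported functions in $W^{2,\infty}$. Moreover, if $a^k\to a$ almost everywhere, then solutions for $a^k$ with convergent initial laws are tight, and their limit points are solutions for $a$.

**(B)** Coefficients which are constant on each of finitely many polyhedra partitioning $\mathbb R^d$ are well-posed [2]. Coefficients which agree near each point with some well-posed coefficients are well-posed ([16], Theorem 6.6.1).

**(C)** (Krylov and Safonov [10].) For smooth coefficients, the function $\mathbf x\mapsto E_{\mathbf x}\int_0^\infty e^{-\lambda t}f(\mathbf x(t))\,dt$ has a modulus of continuity depending only on $d$, $\lambda$, $\sup|f|$ and the eigenvalue bounds.

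The next result rests on the classical estimate of Cordes; see [5] and [15] for related probabilistic and adjoint versions. We include a proof of the form that we need. Here $|\cdot|$ is the Hilbert–Schmidt norm, and we note that

$$\min_t|I-tW|^2=d-\frac{(\operatorname{tr}W)^2}{|W|^2},\quad\text{attained at } t=\frac{\operatorname{tr}W}{|W|^2}. \tag{2.2}$$

**PROPOSITION 2.1.** *Let $a$ be a bounded, uniformly positive definite, symmetric Borel matrix function with $(\operatorname{tr}a)^2\ge(d-1+\delta)|a|^2$ for some $\delta>0$. Then its martingale problem is well-posed.*

PROOF. Normalize so that $\operatorname{tr}a=1$; then $(d-1)|a|^2\le q^2$ for some $q<1$. Fix $\lambda>0$. Suppose that $m,\rho\in L^2$, of any sign, satisfy

$$\lambda m-\tfrac12\sum_{i,j}\partial_i\partial_j(a_{ij}m)=\rho \tag{2.3}$$

in the sense of distributions. With $A=ma$ and $W=\lambda I+\frac12\xi\xi^{\mathsf T}$, the Fourier transform of (2.3) is $\operatorname{tr}(W\hat A)=\hat\rho$. The number $t$ in (2.2) satisfies $t\le1/\lambda$ and $|I-tW|^2\le d-1$. Since $\hat m=\operatorname{tr}((I-tW)\hat A)+t\hat\rho$, Plancherel's theorem gives

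$$\|m\|_2\le q\|m\|_2+\|\rho\|_2/\lambda. \tag{2.4}$$

Consider now a solution with an initial density $\rho\in L^2$. Its $\lambda$-potential measure $\mu$ satisfies (2.3). Let $g$ be a Gaussian kernel. Then $\mu*g$ belongs to $L^2$ and satisfies (2.3), with right-hand side $\rho*g$ and with coefficients $((a\mu)*g)/(\mu*g)$. These coefficients obey the same hypotheses, by convexity. Thus (2.4) bounds $\|\mu*g\|_2$ independently of $g$, and $\mu$ has a density in $L^2$. Applying (2.4) to differences, we see that $\rho$ determines $\mu$.

Fix $f\in C_0^\infty$. By (C), the $\lambda$-potentials of $f$ for mollifications of $a$ converge along a subsequence to a bounded continuous function $U$. By (A) and the preceding paragraph,

$$E\int_0^\infty e^{-\lambda t}f(\mathbf x(t))\,dt=E\,U(\mathbf x(0)) \tag{2.5}$$

for every solution with an initial density $\rho\in L^2$. Conditioning on the events $\{k\le\rho(\mathbf x(0))<k+1\}$ extends this to all initial densities.

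Finally, take a solution from a point, and shift it by an independent time which is uniform on $(0,\varepsilon)$. The shifted process is a solution with an initial density, by (2.1). Letting $\varepsilon\downarrow0$ yields (2.5) for the original solution. The one-dimensional marginals are thus determined from every starting point, and this implies uniqueness ([16], Section 6.2). □

By (2.2), the proposition applies whenever $\sup|a-I|<1$. Rescaling $[1,K]$ to $[1-\kappa,1+\kappa]$, we obtain

$$K_d\ge\frac{\sqrt d+1}{\sqrt d-1}. \tag{2.6}$$

For $d=3$, the open convex cone $\{\sum a_j>\sqrt2\,|a|\}$ contains all vertices of $[1,K]^3$ when $K<4$; hence $K_3\ge4$. Also $K_{d+1}\le K_d$, since an independent project can be added to any example.

In Section 3 we reduce nonuniqueness to the existence of certain finite trees. Such trees are exhibited for three projects in Section 4, for general ranges of speeds in Section 5, and for nearly equal speeds in Section 6.

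## 3. Layering and a criterion for nonuniqueness.

A *step rule* is a $\mathbb Z^d$-periodic rule with values in $\Delta$, constant on each of finitely many half-open boxes which partition $[0,1)^d$. By (B) it is well-posed, so that we may define

$$u_i(a;\mathbf x)=E_{\mathbf x}T_i(1)=E_{\mathbf x}(x_i(1)-x_i)^2.$$

Suppose that the value $c$ of a step rule on one of its boxes $D$ satisfies

$$\frac{c}{c_j}=\sum_{k=1}^rp_k\frac{c^k}{c^k_j} \tag{3.1}$$

for some index $j$, vectors $c^k\in\Delta$, and positive weights $p_k$ of sum one. Cut $D$ into $\nu$ equal slices perpendicular to the $j$th axis. Cut each slice in the same direction into $r$ layers of relative widths $p_1,\dots,p_r$, and put the value $c^k$ on the $k$th layer. Do the same in all integer translates of $D$. We call this operation *layering*.

**LEMMA 3.1.** *Let $a^\nu$ be obtained from a step rule $a$ by layering some of its boxes, each with its own fixed data (3.1) and with $\nu$ slices. Then $u_i(a^\nu;\cdot)\to u_i(a;\cdot)$ uniformly as $\nu\to\infty$.*

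PROOF. Let $P^\nu$ be the solution for $a^\nu$ from $\mathbf x^\nu$, where $\mathbf x^\nu\to\mathbf x$. We claim that

$$E^\nu\Big[\Psi\int_s^t\big((a_l^\nu-c_l)g\big)(\mathbf x(\tau))\,d\tau\Big]\to0 \tag{3.2}$$

for every index $l$, every bounded $\mathscr F_s$-measurable $\Psi$, and every bounded Borel $g$ which vanishes off one layered box $D$. By (2.1), we may suppose that $g$ is smooth and has compact support in the interior of $D$.

Summing the coordinates in (3.1) gives $1/c_j=\sum_kp_k/c_j^k$. It follows that $\sum_kp_k(c_l^k-c_l)/c_j^k=0$. On $D$ we therefore have

$$(a_l^\nu-c_l)/a_j^\nu=w(\nu(x_j-b)),$$

where $b$ is a constant and $w$ is a periodic step function of mean zero. Choose a periodic $W$ with $W''=2w$, and set $\varphi_\nu=\nu^{-2}W(\nu(x_j-b))g$. Then

$$\varphi_\nu=O(\nu^{-2}),\qquad L_{a^\nu}\varphi_\nu=(a_l^\nu-c_l)g+O(\nu^{-1})\quad\text{a.e.},$$

uniformly, and Itô's rule proves (3.2).

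For $f\in C_0^\infty$, relation (3.2) allows us to replace $L_{a^\nu}f$ by $L_af$ in the martingale identity, with an error tending to zero. The measures $P^\nu$ are tight, and (2.1) holds for them and for their limit points. Approximating $L_af$ in $L^d$ by continuous functions, we see that every limit point is the solution for $a$ from $\mathbf x$.

Fourth moments are bounded, so $u_i(a^\nu;\mathbf x^\nu)\to u_i(a;\mathbf x)$. Likewise $u_i(a;\mathbf x^\nu)\to u_i(a;\mathbf x)$, by (A). Periodicity now gives uniform convergence. □

By a *pair* we mean

$$(A,v)\in(0,\infty)^d\times\mathbb R^d\quad\text{with}\quad A\cdot v=0.$$

One may think of $A$ as a speed vector multiplied by a density, and of $v$ as the diagonal Hessian of a function which is harmonic for these speeds. A *$j$-splitting* replaces $(A,v)$ by finitely many pairs $(A^k,v^k)$, with positive probabilities $p_k$, such that

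$$\sum_kp_kA^k=A,\qquad A_j^k=A_j,\qquad v_i^k=v_i\quad(i\ne j). \tag{3.3}$$

The entry $v_j^k$ is determined by $A^k\cdot v^k=0$. Any decomposition $A=\sum_kB^k$ into positive vectors yields a $j$-splitting, with $p_k=B_j^k/A_j$ and $p_kA^k=B^k$.

A *tree* is obtained from a root pair by finitely many successive splittings, in which $j$ may vary from node to node. The probability $p$ of a leaf is the product of the probabilities along its branch.

Let $\mathscr Z$ be a finite set of pairs $z=(A_z,v_z)$. A leaf of the form $(\alpha A_z,\beta v_z)$, with $\alpha,\beta>0$ and $z\in\mathscr Z$, may be marked as a *return of type $z$*; its *weight* is $p\alpha\beta$. Unmarked leaves are *exits*. The *gain* of the tree is the total weight of its returns.

**THEOREM 3.1.** *Let $S\subset(0,\infty)^d$ be finite, and let $\mathscr C$ be the convex cone generated by $S$. Let $\mathscr Z$ be a finite nonempty set of pairs with $v_z\ne0$. Suppose that every $z\in\mathscr Z$ is the root of a tree of gain greater than one, all of whose pairs have $A\in\mathscr C$.*

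*Then there is a periodic rule with values in $S$, locally constant on an open set of full measure, which has more than one solution from every starting point. If $S\subset\Delta$, two such solutions differ in the expected effort $ET_i(1)$ given to some project.*

PROOF. By a time change we may suppose that $S\subset\Delta$. We may also suppose that every tree has an exit: if necessary, split a return into two identical copies and leave one of them, of very small probability, unmarked. Finally, decompose the vector $A$ at each exit into multiples of members of $S$, and split accordingly. All exits now have $[A]\in S$.

*Step 1: an unstable fixed point.* Given $\gamma=(\gamma_z)\in\Delta^{\mathscr Z}$, label each exit by its vector $[A]$, and each return of type $z$ by $\gamma_z$. Propagate the labels towards the roots by

$$c=\Big[\sum_kp_k\,c^k/c_j^k\Big],$$

which is equivalent to (3.1). The labels of the roots form an element $H(\gamma)$ of $\Delta^{\mathscr Z}$, and the map $H$ is smooth. If $\gamma_z^*=[A_z]$, then (3.3) shows that every node receives the label $[A]$. Thus $H(\gamma^*)=\gamma^*$.

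Let $\gamma$ move through $\gamma^*$ with velocity $\dot\gamma$. At any node, differentiate (3.1) and take the scalar product with $v$. Because $v\cdot c=0$, the left-hand side gives $v\cdot\dot c/c_j$. The derivative of $c^k/c_j^k$ has $j$th entry zero, so on the right-hand side $v$ may be replaced by $v^k$; the $k$th term then gives $p_k\,v^k\cdot\dot c^k/c_j^k$. Multiplying by $A_j=A_j^k$, we obtain

$$|A|_1\,v\cdot\dot c=\sum_kp_k\,|A^k|_1\,v^k\cdot\dot c^k. \tag{3.4}$$

Define $(\Lambda\dot\gamma)_z=|A_z|_1\,v_z\cdot\dot\gamma_z$. Let $G_{zz'}$ be the total weight of the returns of type $z'$ in the tree of $z$. The labels of exits do not move, so iteration of (3.4) yields

$$\Lambda\circ DH(\gamma^*)=G\circ\Lambda.$$

No $v_z$ is a multiple of $(1,\dots,1)$, because $v_z\ne0$ and $A_z\cdot v_z=0$. Hence $\Lambda$ maps the tangent space onto $\mathbb R^{\mathscr Z}$, and every eigenvalue of $G$ is an eigenvalue of $DH(\gamma^*)$. The matrix $G$ is nonnegative and all its row sums exceed one. Therefore $DH(\gamma^*)$ has an eigenvalue of modulus greater than one.

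*Step 2: a backward orbit.* There is a sequence in $\Delta^{\mathscr Z}$ with

$$H(\gamma^{N+1})=\gamma^N,\qquad\gamma^N\to\gamma^*,\qquad\gamma^0\ne\gamma^*. \tag{3.5}$$

This is the unstable manifold theorem. We recall the argument, since $H$ need not be invertible.

Put the origin at $\gamma^*$, and write $F=DH(0)$. Choose $r>1$, smaller than the spectral radius of $F$ and different from the modulus of every eigenvalue. On the space of sequences with norm $\sup_Nr^N|y_N|$, the map $y\mapsto(y_N-H(y_{N+1}))_{N\ge0}$ is $C^1$ near zero.

Its derivative at zero is onto. Indeed, on the spectral subspace for moduli below $r$, the equation $y_N-Fy_{N+1}=g_N$ is solved by $y_N=\sum_{k\ge0}F^kg_{N+k}$. On the complementary spectral subspace it is solved by $y_{N+1}=F^{-1}(y_N-g_N)$, with $y_0$ arbitrary. The kernel consists of the sequences $F^{-N}y_0$ in this second subspace, which is nontrivial. The implicit function theorem gives a curve of zeros tangent to such a sequence with $y_0\ne0$, and (3.5) follows.

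*Step 3: the rule.* Choose $z_0$ and $i$ so that the $i$th entries of $\gamma^0_{z_0}$ and $\gamma^*_{z_0}$ differ, say by $3\eta>0$. We construct step rules $a^N$ and $\tilde a^N$ on a common partition, whose boxes are of two kinds. On a *finished* box both rules have the same value in $S$, and this value is never changed. On a box *of type $z$*,

$$a^N=\gamma_z^*,\qquad\tilde a^N=\gamma_z^N.$$

For $N=0$, the unit cube is a single box of type $z_0$.

The two values on a box of type $z$ are the labels of the root of the tree of $z$, for the labelings induced by $\gamma^*$ and by $\gamma^{N+1}$. Descend the trees one generation at a time, layering each box according to the splitting at its node. The directions and weights are the same for both labelings, so the two rules keep a common partition. At the end, boxes corresponding to exits are finished, and boxes corresponding to returns receive their types. This defines $a^{N+1}$ and $\tilde a^{N+1}$. By Lemma 3.1, the finitely many numbers of slices can be chosen successively so that

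$$\sup_{\mathbf x}|u_i(a^{N+1};\mathbf x)-u_i(a^N;\mathbf x)|\le\eta\,2^{-N-1},$$

and so that the same bound holds for $\tilde a$. Consequently,

$$|u_i(a^N;\mathbf x)-u_i(\tilde a^N;\mathbf x)|\ge\eta\quad\text{for all }N\text{ and }\mathbf x. \tag{3.6}$$

The fraction of a box occupied by a leaf is the probability of that leaf. Every tree has an exit, so the unfinished volume tends to zero geometrically. Let $a$ take the common value on each finished box, and a fixed value in $S$ on the remaining null set.

Both sequences converge to $a$ almost everywhere, and by (3.5) their values stay in a compact subset of $\Delta$. By (A), their solutions from any point $\mathbf x$ have limit points, along a common subsequence, which are solutions for $a$. By (3.6) and uniform integrability, the values of $E(x_i(1)-x_i)^2=ET_i(1)$ under these two solutions differ by at least $\eta$. □

## 4. Three projects.

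We return to the operators (1.3), allowing $n$ to be any real number greater than one.

**THEOREM 4.1.** *Let $d=3$. If $n<4$, the martingale problem for $L^{(n)}$ is well-posed for every Borel partition $Q_1,Q_2,Q_3$. If $n>6$, there is a periodic partition, into sets which are open up to null sets, for which it has more than one solution from every starting point. Moreover,*

$$4\le K_3\le6.$$

PROOF. The assertions on uniqueness were obtained in Section 2. Let $n>6$, and let $S$ consist of the three permutations of $(1,1/n,1/n)$. Then

$$\mathscr C=\{A;\ (n+2)\min_jA_j\ge A_1+A_2+A_3\}.$$

Choose $\mu\in(0,1)$ so close to one that $n_0=2+2\mu+2/\mu$ is smaller than $n$. Consider the pair

$$A^\circ=(1+\mu+2\mu^2,\ 1+\mu,\ 2\mu),\qquad v^\circ=(1,-1,-\mu).$$

Let $\mathscr Z$ consist of its images under permutations of the coordinates and under $v\mapsto-v$. These symmetries preserve $\mathscr C$ and take splittings to splittings. It is thus enough to find a tree for $(A^\circ,v^\circ)$.

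First make a 3-splitting, with probabilities $(1+\mu^2)/2$ and $(1-\mu^2)/2$, into

$$\begin{aligned}B&=(2+\mu+\mu^2,\ \mu+\mu^2,\ 2\mu),& w&=(1,-1,-1/\mu),\\ B'&=(\mu+\mu^2,\ 2+\mu+\mu^2,\ 2\mu),& w'&=(1,-1,\ 1/\mu).\end{aligned}$$

We have $|B|_1/\min_jB_j=2+2/\mu<n+2$, so that $B$, $B'$ and $A^\circ$ lie in $\mathscr C$. The second pair is an image of the first under the symmetries, and we need only continue from $(B,w)$.

Exchanging the last two coordinates of $(A^\circ,v^\circ)$ gives the pair

$$\hat A=(1+\mu+2\mu^2,\ 2\mu,\ 1+\mu),\qquad\hat v=(1,-\mu,-1)$$

of $\mathscr Z$, and

$$B-\mu\hat A=\mu(1-\mu)\,(n_0,1,1).$$

This vector is interior to $\mathscr C$. Hence $B-\mu'\hat A$ is interior to $\mathscr C$ for some $\mu'>\mu$. Make the 1-splitting which corresponds to

$$B=\mu'\hat A+(B-\mu'\hat A).$$

The last two entries of $w$ are those of $\hat v/\mu$. The first new pair is therefore $(\alpha\hat A,\hat v/\mu)$, and its conditional probability is $\mu'/\alpha$. We mark it as a return, and leave the second as an exit.

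Treating $(B',w')$ in the same way, we obtain a tree of gain $\mu'/\mu>1$. Theorem 3.1 completes the proof. □

For three identical Brownian projects as in [7], the Gittins indices are $M(x_j)$, with $M$ continuous and strictly increasing. The regions $Q_j$ are then polyhedral, and $L^{(n)}$ is well-posed by (B). This property does not survive small errors in the indices, if the errors may depend on the joint state.

**COROLLARY 4.1.** *Let $n>6$ and $\varepsilon>0$. There are continuous functions $\tilde M_1,\tilde M_2,\tilde M_3$ on $\mathbb R^3$, with $|\tilde M_j(\mathbf x)-M(x_j)|\le\varepsilon$ and with a unique leader almost everywhere, such that $L^{(n)}$ is not well-posed when $Q_j$ is the region in which $\tilde M_j$ leads.*

PROOF. Take an open cube $D$, centered at the origin, with $|M(x_j)-M(0)|\le\varepsilon/2$ on $2D$. Shrink the partition of Theorem 4.1 until $D$ contains a closed period cell; by Brownian scaling it remains ill-posed. Let $O_j$ be the interiors of its three sets. Choose a continuous function $\chi$ with values in $[0,1]$, which equals one exactly on $\bar D$ and vanishes off $2D$. Put

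$$\tilde M_j=(1-\chi)M(x_j)+\chi M(0)+\min\{\varepsilon/2,\ \operatorname{dist}(\mathbf x,(O_j\cap D)^c)\}.$$

The leader is $j$ on $O_j\cap D$, and is unchanged off $\bar D$. Near every point, the periodic rule agrees almost everywhere with a translate of the new rule. If the new rule were well-posed, (B) would make the periodic rule well-posed too. □

REMARK. The positive speed of the idle projects is what makes the question substantial. For $n=\infty$, uniqueness fails trivially for general partitions, even when $d=2$. Take $Q_2=\{x_1=0\}$; from the origin, either project can then be run alone forever.

## 5. General ranges of speeds.

We now give each project its own range of speeds.

**THEOREM 5.1.** *Let $\kappa_1,\dots,\kappa_d\in[0,1)$.*

(i) *If $\sum_j\kappa_j^2<1$, every rule with $|a_j-1|\le\kappa_j$ for all $j$ is well-posed.*

(ii) *If $\sum_j\kappa_j^2\ge34$, there is a rule with $a_j\in\{1-\kappa_j,1+\kappa_j\}$ for all $j$, which has more than one solution from every starting point.*

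PROOF. Part (i) follows from Proposition 2.1 and (2.2). For (ii), let $S$ be the set of vertices of $\prod_j[1-\kappa_j,1+\kappa_j]$, and write $\Gamma_I=\sum_{i\in I}\kappa_i^2$. Distribute the indices $1,\dots,d-1$ between two sets $I$ and $J$, always adding to the set with the smaller sum. Then $|\Gamma_I-\Gamma_J|<1$ and $\Gamma_I+\Gamma_J>33$. Both sums exceed 16, whence

$$15\Gamma_J<\Gamma_I^2,\qquad15\Gamma_I<\Gamma_J^2. \tag{5.1}$$

Write $\mathbf 1=(1,\dots,1)$. Let $\mathscr Z$ consist of the pairs $(\mathbf 1,v)$ with

$$|v_i|=\kappa_i\ \ (i\in I),\qquad|v_j|=\kappa_j/2\ \ (j\in J),\qquad v_d=-\sum_{l<d}v_l, \tag{5.2}$$

together with the pairs defined in the same way with $I$ and $J$ interchanged. By the symmetry of (5.1), it suffices to construct a tree for a pair of the form (5.2).

We shall enlarge the entries $v_j$, $j\in J$, one at a time, and compensate by changing the speeds in $I$. To the current vector $v$ we attach

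$$\theta=-\frac1{\Gamma_I}\sum_{l=1}^dv_l,\qquad A_i(\theta)=1+\theta v_i\ \ (i\in I),\qquad A_l(\theta)=1\ \ (l\notin I).$$

Then $A(\theta)\cdot v=0$, and $A(\theta)\in\mathscr C$ as long as $|\theta|\le1$. Initially $\theta=0$.

Take in turn each $j\in J$ with $\kappa_j>0$. With the other entries fixed, the values of $v_j$ for which $|v_j|\le2\kappa_j$ and $|\theta|\le1$ form an interval. Send $v_j$ to the two endpoints of this interval, with the probabilities which preserve its mean. This is a $j$-splitting, because $A$ is affine in $v_j$ and $A_j=1$. If now $|\theta|=1$, stop and declare an exit. Otherwise $|v_j|=2\kappa_j$, and we go on to the next index.

The increment of $v_j$ has conditional mean zero, and conditional variance at most $4\kappa_j^2-\kappa_j^2/4$. The final value of $\theta$ therefore satisfies

$$E\theta^2\le\frac{15\,\Gamma_J}{4\,\Gamma_I^2}<\frac14. \tag{5.3}$$

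If all of $J$ has been treated and $|\theta|<1$, make the $d$-splitting given by

$$A(\theta)=(1-|\theta|)\,\mathbf 1+|\theta|\,A(\operatorname{sgn}\theta),$$

omitting the second term when $\theta=0$. The first new pair is $(\mathbf 1,v')$, where $|v_j'|=2\kappa_j$ on $J$ and $|v_i'|=\kappa_i$ on $I$. Thus $(\mathbf 1,v'/2)\in\mathscr Z$, and we have a return with $\alpha=1$, $\beta=2$. The gain of the tree is $2E(1-|\theta|)$, which exceeds one by (5.3). Theorem 3.1 applies. □

REMARK. Consider an infinite list of projects, with $\kappa_1,\kappa_2,\ldots\in[0,1)$. By Theorem 5.1, there is an $\varepsilon\in(0,1]$ which makes all rules with $|a_j-1|\le\varepsilon\kappa_j$ well-posed for every $d$ if and only if $\sum_j\kappa_j^2<\infty$.

## 6. The critical ratio for many projects.

Theorem 5.1 already shows that $K_d-1$ has the order $d^{-1/2}$. Its proof loses a fraction $|\theta|$ of the probability in restoring equal speeds. A better constant is obtained by waiting until the speeds become equal by themselves. Let $R_*=1.915\ldots$ be the positive root of $R\coth R=2$.

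**LEMMA 6.1.** *Let $B$ be a standard Brownian motion started at zero, and let $R>R_*$. There are $t_0>0$ and an integer $T>t_0$ such that the first zero $\zeta$ of $B$ after $t_0$ satisfies*

$$E\Big[\sqrt{1+\zeta}\,;\ \zeta<T,\ \max_{t\le\zeta}|B(t)|<R\Big]>1. \tag{6.1}$$

PROOF. Write $\tau_y$ for the hitting time of $y$, and set

$$\psi(x)=E_x[\sqrt{1+\tau_0}\,;\ \tau_0<\tau_R];\qquad0\le x\le R.$$

With $U$ a standard normal variable, we have

$$\sqrt{1+t}=1+E\,\frac{1-e^{-tU^2/2}}{U^2},\qquad E_x[e^{-u^2\tau_0/2};\ \tau_0<\tau_R]=\frac{\sinh u(R-x)}{\sinh uR};$$

the first identity is checked by differentiating in $t$. Hence

$$\psi(x)=1-\frac xR+E\Big[\frac1{U^2}\Big(1-\frac xR-\frac{\sinh U(R-x)}{\sinh UR}\Big)\Big].$$

The integrand is nonnegative, and Fatou's lemma gives

$$R\,\liminf_{x\downarrow0}\frac{\psi(x)-1}{x}\ge-1+E\,\frac{RU\coth RU-1}{U^2}=-1+E\sum_{k\ge1}\frac{2R^2}{R^2U^2+k^2\pi^2}.$$

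The last series is convex in $U^2$. By Jensen's inequality, the right-hand side is at least $R\coth R-2>0$. So $\psi(x)\ge1+cx$ on some interval $[0,x_0]$, with $c>0$ and $0<x_0<R$.

By the Markov property at $t_0$, the expectation in (6.1) with $T=\infty$ is at least

$$E\Big[1+c|B(t_0)|\,;\ \max_{t\le t_0}|B(t)|<x_0\Big]=1+c\sqrt{2t_0/\pi}-o(\sqrt{t_0}).$$

Choose $t_0$ small, and then $T$ large. □

**THEOREM 6.1.** *Let $C>2R_*$. For every sufficiently large even $d$, there is a rule which at each point runs half of the projects at speed $1$ and the other half at speed $1+C/\sqrt d$, and which has more than one solution from every starting point. Consequently,*

$$2\le\liminf_{d\to\infty}\sqrt d\,(K_d-1)\le\limsup_{d\to\infty}\sqrt d\,(K_d-1)\le2R_*<3.84.$$

PROOF. Fix $R\in(R_*,C/2)$, and take $t_0$ and $T$ from Lemma 6.1. Let $d=2N$ and $K=1+C/\sqrt d$. Let $S$ consist of the vectors with $N$ entries equal to $1$ and $N$ entries equal to $K$. Put

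$$\mathscr Z=\Big\{(\mathbf 1,s);\ s\in\{-1,1\}^d,\ \sum_js_j=0\Big\}.$$

Fix a root $(\mathbf 1,s)$, and let $I=\{i;\ s_i=1\}$, $J=\{j;\ s_j=-1\}$. To a vector $v$ we attach

$$V_+=\frac1N\sum_{i\in I}v_i,\qquad V_-=-\frac1N\sum_{j\in J}v_j,\qquad A=\begin{cases}V_-&\text{on }I,\\ V_+&\text{on }J.\end{cases}$$

Then $A\cdot v=0$, the vector $A$ is linear in $v$, and $A_l$ does not depend on $v_l$. Any finitely valued, mean-zero change of a single entry $v_l$ is therefore an $l$-splitting, provided that $V_+$ and $V_-$ stay positive.

*The sweeps.* Put $\varepsilon=N^{-3}$, and start from $v=s$. In the $k$th sweep, each of the $d$ entries in turn passes from modulus $\sqrt{1+(k-1)\varepsilon}$ to modulus $\sqrt{1+k\varepsilon}$, its sign being chosen so as to preserve its mean. Each step has conditional variance $\varepsilon$, and changes a sign with conditional probability at most $\varepsilon/4$. Let each step take time $\varepsilon/d$, so that the $k$th sweep ends at time $k\varepsilon$.

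On $[0,T]$, the martingale

$$Z=\frac1{\sqrt d}\sum_lv_l=\frac{\sqrt d}2\,(V_+-V_-)$$

has steps bounded by $2\sqrt{(1+T)/d}$, each of conditional variance $\varepsilon/d$. By the martingale invariance principle ([6], Theorem 7.1.4), $Z$ converges in law to $B$ as $d\to\infty$. By Doob's inequality, the probability that $|V_+-1|$ reaches $N^{-1/4}$ on $[0,T]$ is at most $TN^{-1/2}$.

*The tree.* Stop with an exit as soon as $|Z|\ge R$, or $|V_+-1|\ge N^{-1/4}$, or time $T$ is reached. Before that, stop with a return at the first time $t\ge t_0$ at which a sweep ends with $Z=0$. At such a time,

$$A=V_+\mathbf 1,\qquad v=\sqrt{1+t}\;s',\qquad(\mathbf 1,s')\in\mathscr Z,$$

so that $\alpha\beta=V_+\sqrt{1+t}$.

The steps of $V_\pm$ are $O(1/N)$. Uniformly over the tree, including its leaves, we thus have $V_+=1+o(1)$ and $|V_+-V_-|\le(2R+o(1))/\sqrt d$. For large $d$, both $V_+$ and $V_-$ are positive, and their ratio lies in $[1/K,K]$. Then $A$ is a nonnegative combination of the two members of $S$ which are constant on $I$ and on $J$. Hence $A\in\mathscr C$.

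*The gain.* The probability that some sweep in $[0,T]$ contains two sign changes is at most $(T/\varepsilon)(d\varepsilon)^2=4T/N$. Outside this event, the even integer $\sum_l\operatorname{sgn}v_l$ changes by at most two in each sweep. So $Z$, observed at the ends of sweeps, cannot change sign without vanishing.

Almost surely, $B(t_0)\ne0$ and $B$ takes both signs immediately after $\zeta$. The events $\{\zeta=T\}$ and $\{\max_{t\le\zeta}|B(t)|=R\}$ are null. The convergence of $Z$ therefore implies that the gain converges to the expectation in (6.1). It exceeds one for large $d$, and by symmetry it is the same for all roots. Theorem 3.1 now provides the rule.

The bound on the upper limit follows because $K_d$ is nonincreasing in $d$. The bound on the lower limit is (2.6). □

REMARK. Proposition 2.1 covers all symmetric matrices, whereas the examples are diagonal. The bounds $4\le K_3\le6$ and (1.4) therefore remain true if (1.2) is defined with arbitrary symmetric Borel matrices $I\le a\le KI$. We have not determined the value of $K_3$, nor whether $\sqrt d\,(K_d-1)$ converges. For the operators (1.3) with three projects and integer $n$, the cases $n=4,5,6$ are not decided here.
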